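# Species tree estimation from a recombining genome: extrapolating to zero recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known data requirements for species tree estimation under the multispecies coalescent concern independent loci, each free of recombination. Along a chromosome, however, the gene tree changes at unobserved positions, and the trees at all positions are dependent.

We determine the data requirement for a single aligned chromosome under the exact multispecies coalescent with recombination, with Jukes–Cantor substitutions. Let $\theta$ and $\rho\le\theta$ be the scales of the per-site mutation and recombination rates, with $\rho$ polylogarithmically small. Let $f$ be the length of the shortest internal branch. Up to logarithmic factors,
$$\frac1{f\rho}+\frac1{f^2\sqrt{\rho\theta}}$$
sites are necessary and sufficient to recover the rooted species tree. The algorithm needs no locus boundaries and no molecular clock. Population sizes, mutation rates and recombination rates may vary over time and between species. The lower bound holds for all methods.

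The main tool is a reduction that estimates the mean of a statistic of a non-recombining locus from a recombining genome. We also show that the distribution of weighted gene trees is identifiable at every finite recombination rate.

## 1 Introduction

Whole-genome alignments are now available for many groups of species. Different parts of such an alignment have different genealogies, or gene trees, and these may disagree with the species phylogeny because of incomplete lineage sorting. The standard model of this effect is the multispecies coalescent (MSC) [RY03]. A basic question is how much sequence is needed to resolve a short branch of the phylogeny.

The question has been studied for $m$ independent loci of $k$ sites each, where all sites of a locus share one gene tree. For a branch of length $f$, order $1/f$ loci suffice when loci are very long [MR10], and order $1/f^2$ suffice at any length [DNR15]. Mossel and Roch [MR17] found the trade-off $m\asymp1/(f^2\sqrt k)$ between these regimes under a molecular clock. Dasarathy, Mossel, Nowak and Roch [DMNR17] removed the clock by means of their stochastic Farris transform.

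A genome is not divided into such loci. Recombination changes the gene tree at unknown positions, and a longer locus is more likely to contain several trees. This is a central objection to coalescent-based methods [SG16], and it has mostly been examined by simulation [LK12, WL16]. Hill and Roch [HR22] proved that recombination within loci can make triplet- and quartet-based methods inconsistent. Methods that use only single-site frequencies [CK15, DNR15] avoid this bias, but they discard the linkage responsible for the gain of $\sqrt k$. Coalescent hidden Markov models [HCMS07] use linkage, but rely on a parametric Markov approximation. To our knowledge, no tight data requirement was known under recombination.

We give one here for Hudson's exact model [Hud83], which is not Markov along the genome. Up to logarithmic factors, $N$ sites are worth $\rho N$ independent, non-recombining loci of length $1/\rho$.

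The algorithm rests on the fact that reading every $d$-th site multiplies the recombination rate by $d$. We evaluate a statistic at several spacings and extrapolate to $d=0$. The closest earlier idea is in the MAGIC method of Weissman and Hallatschek [WH17], which infers coalescence-time distributions by extrapolating across window lengths. Amplifying a nuisance in order to extrapolate it away is also familiar in statistics [CS94] and quantum computing [TBG17].

Section 2 states the results and Section 3 describes the reduction. The proofs are in Appendices A–D.

## 2 Background and main results

### 2.1 Basic definitions

**Definition 1 (Species phylogeny).** A species phylogeny $S$ is a rooted binary tree on a set $L$ of $n\ge3$ leaves, with an infinite branch above the root. Branches are populations. Time runs backward from the leaves, which are at time $0$.

Each point of the tree carries a coalescence rate $\lambda\ge0$ (the inverse population size), a mutation rate $\mu>0$ and a recombination rate $r\ge0$. The rates are piecewise constant with finitely many pieces, and $\lambda>0$ on the unbounded piece. Every internal branch has positive *coalescent length* $\int\lambda\,dt$.

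**Definition 2 (Ancestral process and alignment).** The sites are $1,\dots,N$, and *link* $i$ joins sites $i$ and $i+1$. The ancestral process is a partition of $L\times[N]$ into *blocks*, which represent ancestral chromosomes. It starts from the blocks $\{x\}\times[N]$, $x\in L$, and has two kinds of transitions.

- Two blocks in the same population merge at rate $\lambda$.
- Each block is cut at each link $i$ at rate $r$. This separates its sites $\le i$ from its sites $>i$. We call the cut a *split* if both parts are nonempty.

The restriction of the process to a site is the gene tree of that site. Given the ancestral process, sites evolve independently under the Jukes–Cantor model. That is, the root letter is uniform, and along each lineage the letter is replaced by a uniform one at rate $\mu$. The data is the resulting $n\times N$ alignment.

Restricting to a subset of species, or to an interval of sites, gives a process of the same kind. For a given $k$, write $\mathbb P_z$ and $\mathbb E_z$ for the $k$-site model in which $r$ is replaced by $zr$. Thus $\mathbb P_0$ describes an ordinary MSC locus. Since a gap of $d$ links is cut at rate $dr$,
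$$\text{the sites } j+d,\ j+2d,\ \dots,\ j+kd\ \text{ have law }\mathbb P_d. \tag{1}$$

### 2.2 Main result

Fix $n$ and a constant $K\ge3$. For $0<\rho\le\theta\le1$, let $\mathcal S(f,\theta,\rho)$ be the class of species phylogenies such that:

- all speciation times lie in $[1/K,K]$;
- $\theta/K\le\mu\le K\theta$ and $\rho/K\le r\le K\rho$ everywhere;
- $\lambda\le K$ everywhere, and $\lambda\ge1/K$ after time $K$;
- every internal branch has coalescent length at least $f$.

The number of pieces is unrestricted. Put
$$\Lambda=\log\frac1{f\rho},\qquad N_*=\frac1{f\rho}+\frac1{f^2\sqrt{\rho\theta}}.$$

**Theorem 1 (Data requirement).** There are $C,f_0>0$, depending only on $K$ and $n$, such that the following hold for $f\le f_0$.

**(a)** Suppose $\rho\le\Lambda^{-4}$ and $N\ge\Lambda^CN_*$. A randomized polynomial-time algorithm, given the alignment and $f,\theta,\rho,K$, recovers the rooted topology of any $S\in\mathcal S(f,\theta,\rho)$ with probability at least $0.95$.

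**(b)** Suppose $n=3$ and $N\le\Lambda^{-C}N_*$. Every method errs with probability at least $0.4$ on some $S\in\mathcal S(f,\theta,\rho)$ with $\mu\equiv\theta$ and $r\equiv\rho$.

For constant $\theta$, substituting $m=\rho N$ and $k=1/\rho$ gives the condition $m\ge 1/f+1/(f^2\sqrt k)$ of [DMNR17], up to logarithmic factors. That paper requires $k$ to be at least a power of $1/f$, whereas $\rho\le\Lambda^{-4}$ corresponds to polylogarithmic $k$. Theorem 1 also covers small and comparable rates $\theta\asymp\rho$, where $N_*\asymp1/(f^2\theta)$.

**Conventions.** Constants $c,C>0$ depend only on $K$ and $n$, and $f$ is sufficiently small. We write $A\lesssim B$ for $A\le\Lambda^CB$. A quantity is *negligible* if it is $O(e^{-20\Lambda})$. Since $N_*\le2e^{2\Lambda}$, we may discard sites and assume $N\le e^{3\Lambda}$. Rooted triples determine a rooted tree [SS03], so the algorithm treats three species at a time.

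### 2.3 Proof idea and further results

**Reduction to zero recombination.** The test of [DMNR17] relies on the exchangeability of the lineages entering a population. With recombination, chromosomes from different species arrive fragmented to different degrees, and this symmetry is lost. Our reduction restores it in expectation. For a large constant $C_1$, set
$$J=T=\lceil C_1\Lambda\rceil,\qquad D=4J^2,\qquad k=\Big\lfloor\frac1{20K\rho DT}\Big\rfloor,\qquad W=Dk. \tag{2}$$
If $\rho\le\Lambda^{-4}$, then $k\asymp1/(\rho\Lambda^3)$.

**Theorem 2 (Reduction).** Let $S\in\mathcal S(f,\theta,\rho)$ have three leaves, and suppose $\rho\le\Lambda^{-4}$ and $1/\rho\le N\le e^{3\Lambda}$. Let $\varphi$ be any $[0,1]$-valued, possibly randomized, statistic of $k$-site alignments. The output $\widehat\varphi$ of Algorithm 1 below satisfies
$$\mathbb E\big(\widehat\varphi-\mathbb E_0\varphi\big)^2\lesssim\frac{\max_{1\le d\le D}\mathbb E_d\varphi}{\rho N}+e^{-20\Lambda}.$$

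An exact version of the extrapolation needs no bounds on the rates.

**Theorem 3 (Identifiability at every recombination rate).** If two species phylogenies give the same alignment distribution for every $N$, then they give the same distribution of unrooted gene trees with mutation-weighted branch lengths. They also have the same rooted topology. This last conclusion requires only that the joint laws of pairs of sites agree.

Theorem 3 applies even when adjacent sites almost never share a gene tree.

**Triplet test.** Appendix C gives a test that accesses the data only through Theorem 2. It begins with a moment test. If that is inconclusive, it applies versions of the stochastic Farris transform [DMNR17] and of the quantile test [MR17].

**Lower bound.** Ancestral chromosomes connect arbitrarily distant sites, so information does not add up along the genome in an obvious way. In Appendix D we condition on the pedigree of the whole ancestral population near the short branch. The derivative of the law in the branch length becomes a nearly orthogonal sum over pairs of blocks. Distant pairs are controlled by a bound on linkage disequilibrium.

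## 3 Key ideas in the reduction

### 3.1 Preliminary step: identifiability

By (1), the law of the genome gives $\mathbb E_z\varphi$ at every positive integer $z$.

> **Key idea 1: The expectation is analytic in $z$, and its values at the positive integers determine its value at $0$.**

To pass from gene trees to the root, fix a triple with topology $12|3$. Let $\theta\delta_{xy}$ be the integral of $\mu$ along the gene tree path from $x$ to $y$. (For a phylogeny outside our class, take $\theta=1$.) Put $Y_{xy}=e^{-\theta\delta_{xy}}$ and, for $\{x,y,z\}=\{1,2,3\}$,
$$V_{xy}=\frac1{\theta^2}\left(1-\frac{(\mathbb E\,Y_{xz}Y_{yz})^2}{\mathbb E\,Y_{xz}^2\ \mathbb E\,Y_{yz}^2}\right).$$
Let $p$ be the probability that the lineages of $1$ and $2$ coalesce below the root of the triple. In our class, $p\ge1-e^{-f}\ge f/2$.

**Proposition 1 (Rooting from second moments).** For every species phylogeny, $V_{13}=V_{23}>V_{12}$. In $\mathcal S(f,\theta,\rho)$ the gap is at least $cp$.

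The root was shown in [DMNR17] to be identifiable from the full distribution of weighted gene trees. Proposition 1 shows that two sites per locus are enough.

### 3.2 The reduction step

**Algorithm 1 (Reduction).**

1. By linear programming, find $\omega_1,\dots,\omega_D$ such that $\sum_d|\omega_d|\le2$ and $\sum_d\omega_dP(d)=P(0)$ for every polynomial $P$ of degree at most $J$.
2. Divide the genome into $\lfloor N/W\rfloor$ consecutive windows of $W$ sites.
3. For each $d\le D$, apply $\varphi$ to sites $d,2d,\dots,kd$ of every window, with fresh randomness. Let $\bar\varphi_d$ be the average.
4. Return $\widehat\varphi=\sum_d\omega_d\bar\varphi_d$.

> **Key idea 2: With order $J^2$ spacings, the bias can be cancelled to order $J$ using weights of bounded total size.**

**Proposition 2 (Bias).** The weights in Step 1 exist, and $\sum_d\omega_d\mathbb E_d\varphi-\mathbb E_0\varphi$ is negligible.

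The quantile test counts rare events. We therefore need a variance bound proportional to the probability of the event.

> **Key idea 3: Two windows are correlated only through mergers that affect both. For distant windows these are unlikely, even given the full history of one window.**

**Proposition 3 (Variance).** For each $d\le D$, $\operatorname{Var}\bar\varphi_d\lesssim\mathbb E_d\varphi/(\rho N)+e^{-20\Lambda}$.

Theorem 2 follows from (1), Propositions 2 and 3, and the triangle inequality in $L^2$.

## 4 Concluding remarks

The trade-off between the number and the length of loci persists when there are no loci, with the recombination rate setting both quantities. Several questions remain.

1. Our rates vary over the phylogeny but not along the chromosome. Recombination hotspots would invalidate (1).
2. We do not determine the data requirement when $\rho\gg\theta$ or $\rho>\Lambda^{-4}$. We have not optimized the logarithmic factors or the dependence on $n$.
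3. The lower bound is a minimax statement. Its hard instances have epochs with $\lambda=0$, which by continuity may be replaced by epochs of large finite population size. We do not prove it for constant population size.

## A Identifiability: proofs

Let $\theta h_x$ be the integral of $\mu$ from leaf $x$ to the root of the triple, and write $\delta_{xy}=h_x+h_y+Z_{xy}$. Let $Z\ge0$ have the law of $Z_{13}$. Let $\mathcal E$ be the event, of probability $p$, that $1$ and $2$ coalesce below that root. The MSC has the following properties.

- Given $\mathcal E$, we have $Z_{12}\le0$. Also $Z_{13}=Z_{23}$ has the law of $Z$ and is independent of $Z_{12}$.
- Given $\mathcal E^c$, the array $(Z_{xy})$ is exchangeable in the leaves, and each entry has the law of $Z$.

In our class, $0\le h_x\le K^2$ and $\delta_{xy}\ge2/K^2$. The hazard rate of $Z$, and hence its density, is at most $K^2/2$. Moreover $\mathbb P[Z>t]\le Ce^{-ct}$.

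**Proof (Proposition 1).** Constant factors in $Y_{xy}$ do not affect $V$. So replace $Y_{xy}$ by $e_{xy}=e^{-\theta Z_{xy}}/\|e^{-\theta Z}\|_2$. Symmetry gives $V_{13}=V_{23}$. Put
$$\bar e=\mathbb Ee_{13},\qquad a=\mathbb E[e_{12}\mid\mathcal E],\qquad\beta=\mathbb E[e_{12}e_{13}\mid\mathcal E^c].$$

We claim that $\beta\ge\bar e^2$. Generate the three-lineage coalescent with independent Poisson clocks for the three pairs, a merged lineage keeping its smallest label. Unless clock $23$ rings first, the coalescence times of $12$ and $13$ are the first rings of their own clocks. If clock $23$ rings first, these two conditionally i.i.d. rings are replaced by two copies of one of them. This can only increase the expected product, which proves the claim.

Now $\mathbb Ee_{13}e_{23}=\beta_1:=(1-p)\beta+p$. By Cauchy–Schwarz,
$$\frac{(\mathbb Ee_{12}e_{13})^2}{\mathbb Ee_{12}^2}\le\frac{((1-p)\beta+p\bar ea)^2}{1-p+pa^2}\le(1-p)\beta^2+p\bar e^2\le\beta\beta_1 .$$
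Therefore
$$\theta^2(V_{23}-V_{12})\ge\beta_1(\beta_1-\beta)\ge\bar e^2p(1-\beta),$$
and $1-\beta=\frac12\mathbb E[(e_{12}-e_{13})^2\mid\mathcal E^c]>0$.

In our class $\bar e\ge c$. The hazard and tail bounds show that, given $\mathcal E^c$, the event $Z_{12}+1\le Z_{13}\le C$ has probability at least $c$. Hence $1-\beta\ge c\theta^2$. ∎

We use Carlson's theorem [Boa54, Ch. 9]. It says that an entire function of exponential type which is $O(e^{c|y|})$ at $iy$, for some $c<\pi$, and which vanishes at $0,1,2,\dots$, is identically zero.

**Proof (Theorem 3).** Fix $k$ and identify the alphabet with $\mathbb Z_2^2$. A Fourier coefficient $F(z)$ of $\mathbb P_z$ is indexed by an assignment of group elements to $L\times[k]$. It vanishes unless the elements at each site sum to zero. Otherwise it is the survival probability of the ancestral process when each block kills it at rate $\mu$ for every site at which the elements of that block have nonzero sum.

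Divide time into epochs with constant rates and populations. Then
$$F(z)=\alpha^{\mathsf T}\prod_i e^{t_i(Q_i+zR_i)}\,v(z).$$
Here $\alpha$ is the initial state, $Q_i$ describes mergers and killing, $R_i$ describes splits, and $v(z)$ lists the survival probabilities in the unbounded epoch.

The vector $v(z)$ equals $1$ on states in which every site has fully coalesced. On the other states it solves a linear system whose determinant $q(z)$ is a polynomial. For $z\ge0$ those states are transient, so $q(z)\ne0$. Thus $qF$ extends to an entire function of exponential type.

A split increases the number of blocks, so $R_i$ is triangular with real diagonal. For any $\epsilon>0$, conjugation by a diagonal matrix makes its off-diagonal part have norm at most $\epsilon$. The diagonal part of $iyR_i$ is skew-Hermitian. Hence
$$\|e^{t_i(Q_i+iyR_i)}\|\le C_\epsilon e^{t_i\epsilon|y|}.$$

Let $F'$ and $q'$ correspond to the second phylogeny. By (1), Carlson's theorem applies to $zqq'(F-F')$. It follows that $F=F'$ on $(0,\infty)$, and at $0$ by continuity.

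The laws $\mathbb P_0$ therefore agree for every $k$. Given the gene tree, the quantities $\frac43(\mathbf 1\{x,y\text{ agree at site }j\}-\frac14)$ have mean $Y_{xy}$ and are independent across sites. So $\mathbb P_0$ determines the mixed moments of $(Y_{xy})$ up to degree $k$. These variables are bounded, so their law is determined. This gives the law of the gene tree metric, and hence of the unrooted weighted gene tree. By Proposition 1, $k=2$ already determines every rooted triple. ∎

## B Reduction: proofs

At a given site, the three lineages fail to coalesce by time $T$ with probability at most $3e^{-(T-K)/K}$. We take $C_1$ large enough that $N$ times this is negligible. We may then multiply each evaluation of $\varphi$ by the indicator that its sites have coalesced by time $T$.

**Proof (Proposition 2).** The first step is a classical argument [EZ64]. Let $P$ have degree at most $J$, and let $\|P\|$ be its supremum norm on $[0,D]$. Markov's inequality gives $\|P'\|\le2J^2\|P\|/D=\|P\|/2$. Every point of $[0,D]$ is within distance $1$ of $\{1,\dots,D\}$, so
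$$|P(0)|\le\|P\|\le2\max_{1\le d\le D}|P(d)|.$$
The weights exist by the Hahn–Banach theorem.

Let $F(z)$ be the truncated version of $\mathbb E_z\varphi$, and put $\epsilon=K\rho kT$. Let $R_t$ be the total split rate at time $t$ when $z=1$. The density of a path on $[0,T]$ with $j$ splits depends on $z$ only through the factor $z^j\exp(-z\int R_t\,dt)$.

Remove that factor. There are at most $3+i$ blocks after $i$ splits. Integrating over the mergers and the ordered split times shows that paths with $j$ splits then have total mass at most
$$\frac{T^j}{j!}\prod_{i=0}^{j-1}(3+i)K\rho k=\binom{j+2}2\epsilon^j. \tag{3}$$
On these paths $\int R_t\,dt\le(3+j)\epsilon$. Hence $F$ extends analytically to the disc $|z|\le1/(10\epsilon)$, where
$$|F(z)|\le\sum_{j\ge0}\binom{j+2}210^{-j}e^{(3+j)/10}\le2.$$

By (2), $D\le1/(20\epsilon)$. Cauchy's estimates show that the Taylor polynomial of $F$ of degree $J$ has error at most $2^{1-J}$ on $[0,D]$. Therefore $|\sum_d\omega_dF(d)-F(0)|\le2^{2-J}$, which is negligible. ∎

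**Proof (Proposition 3).** The argument is a conditional form of the loose-linkage principle; compare [JFS15].

Let $q=\mathbb E_d\varphi$. Let $X_i$ be the conditional mean, given the ancestral process, of the truncated statistic of window $i$. The statistics are conditionally independent, and each has second moment at most $q$. There are at least $\rho N$ windows. It therefore suffices to prove
$$|\operatorname{Cov}(X_i,X_j)|\lesssim\frac q{|i-j|}+e^{-20\Lambda}\qquad\text{for }|i-j|\ge2. \tag{4}$$

*Martingales.* Let $u_i(t)$ be the conditional mean of $X_i$ given the process up to time $t$. It depends only on the restriction $\mathcal H_i$ of the process to window $i$. Martingales of a finite-state jump process are purely discontinuous, so
$$\operatorname{Cov}(X_i,X_j)=\mathbb E\sum_{t\le T}\Delta u_i(t)\,\Delta u_j(t).$$
Call a block *joint* if it meets both windows. A split changes at most one of $\mathcal H_i,\mathcal H_j$. Hence only mergers of two joint blocks contribute to the sum.

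Let $\zeta$ be the first time that either restriction has had more than $B=C\Lambda$ splits. By (3), with $W$ in place of $k$, $\mathbb P[\zeta\le T]$ is negligible. The part of the sum after $\zeta$ has expectation at most $\mathbb P[\zeta\le T]$ in absolute value.

*Conditioning on one window.* Each transition of $\mathcal H_i$ lifts to exactly one transition of the full process, with the same rate. So we may generate the whole path $\mathcal H_i$ first, and then run the remaining transitions at their usual rates.

Given $\mathcal H_i$, every joint block is cut between the two windows at rate at least
$$\gamma=(|i-j|-1)W\rho/K\gtrsim|i-j|.$$
A split never creates an additional joint block. Call a joint block *old* if it descends from an initial block through joint blocks only, and *new* otherwise.

Before $\zeta$, new joint blocks are created at rate at most $K(B+3)^2$. Their conditional expected number at time $t$, counted on $\{t\le\zeta\}$, is thus at most $K(B+3)^2/\gamma$. Two old blocks can share a population only after time $1/K$. An old block survives that long with conditional probability at most $3e^{-\gamma/K}$.

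It follows that each merger of $\mathcal H_i$ occurs before $\zeta$ and involves two joint blocks with conditional probability at most $C\Lambda^2/\gamma$. Only the first $B+2$ mergers can precede $\zeta$. Thus, up to a negligible term,
$$|\operatorname{Cov}(X_i,X_j)|\le\frac{C\Lambda^3}\gamma\,\mathbb E\sup_tu_i(t).$$
Doob's inequality gives
$$\mathbb E\sup_tu_i(t)\le\int_0^1\min(1,q/x)\,dx\le30\Lambda q+e^{-30\Lambda}.$$
This proves (4). ∎

## C Triplet test: proof of Theorem 1(a)

For a large constant $C_2$, put
$$\sigma_0=\max\{f,\sqrt{\rho/\theta}\},\qquad\eta=\Lambda^{-C_2}f/\sqrt{\sigma_0}.$$
We have $\rho N_*\ge\sigma_0/f^2$. By taking the constant in Theorem 1 large, we can make $(\rho N)^{-1/2}$ smaller than $\eta$ by any fixed power of $\Lambda$.

### C.1 Adaptive use of the reduction

Call $\varphi$ *tame* if $\max_d\mathbb E_d\varphi\le2\mathbb E_0\varphi$, up to a negligible term.

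**Lemma 1 (Adaptive requests).** Suppose an algorithm makes $O(\Lambda)$ adaptive requests. Each asks either for $\mathbb E_0\varphi$, or for $\sqrt{\mathbb E_0\varphi}$ with $\varphi$ tame. With probability at least $0.95$, all can be answered to within $\eta/2$.

**Proof.** For a fixed request with true value $v$, Theorem 2 gives an estimate $\widehat v$ with $\mathbb E|\widehat v-v|\lesssim(\rho N)^{-1/2}$. For square roots, put $q=\mathbb E_0\varphi$ and use
$$\big|\sqrt{\widehat\varphi_+}-\sqrt q\big|\le\min\big\{|\widehat\varphi-q|/\sqrt q,\ |\widehat\varphi-q|^{1/2}\big\}.$$
The first bound serves when $q\ge e^{-10\Lambda}$, and the second otherwise.

We handle adaptivity by randomized rounding, as in [ILPS22]. Round each estimate to a grid of mesh $\eta$ with a fresh uniform offset. Compare with an ideal run that rounds the true values using the same offsets. The requests of the ideal run are independent of the alignment. At each of them, the two roundings differ with probability at most $\mathbb E|\widehat v-v|/\eta$. By a union bound, the two runs coincide with probability at least $0.95$. ∎

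The test below makes $O(\Lambda)$ requests per triple. It remains to show that it succeeds whenever all answers are accurate to within $\eta$. This margin absorbs the negligible approximations made below. As before, the true topology is $12|3$.

### C.2 Moment test

Put $A_{xy}=(1-Y_{xy})/\theta$. Then
$$V_{xy}=\frac{\mathbb EY_{xz}^2\ \mathbb E(A_{xz}-A_{yz})^2-\big(\mathbb EY_{xz}(A_{xz}-A_{yz})\big)^2}{\mathbb EY_{xz}^2\ \mathbb EY_{yz}^2}.$$
The denominator is at least $c$. So, near their true values, $V_{xy}$ is a $C$-Lipschitz function of the first and second moments of the $A$'s.

Divide the locus into two halves of $k'=\lfloor k/2\rfloor$ sites. Given the gene tree, $4/(3\theta k')$ times the number of $xy$-mismatches in one half is unbiased for $A_{xy}$. Products from the two halves are unbiased for products of $A$'s.

Since $\theta k\gtrsim1$, a Chernoff bound shows that these statistics are $\lesssim1$ outside an event of negligible probability. Truncating them changes their means by $O(\theta^{-2}e^{-20\Lambda})$. After rescaling to $[0,1]$, a constant number of requests therefore gives each $V_{xy}$ to within some $\eta'\lesssim\eta$.

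If one estimate is below both others by more than $2\eta'$, declare that pair the closest. This is correct by Proposition 1.

Otherwise $cp\le4\eta'$. For $C_2$ large, this contradicts $p\ge f/2$ unless $\sigma_0<\Lambda^{-3}$. It also gives $p\le\sqrt f$, because $\eta\le\Lambda^{-C_2}\sqrt f$. We assume both inequalities from now on.

### C.3 Stochastic Farris transform

Put $\nu=\lfloor\sigma_0^{-2}\Lambda^{-4}\rfloor$ and $\sigma=\nu^{-1/2}$. As $f\to0$,
$$f\le\sigma=o(1),\qquad\eta=o(f/\sqrt\sigma),\qquad\theta k\ge c\Lambda\nu. \tag{5}$$

For $0\le a\le4K^2$, define a statistic $L_{xy}(a)$ on one half of the locus as follows.

1. Replace each letter of $x$ by a uniform letter with probability $1-e^{-\theta a}$.
2. Give the sites i.i.d. $\mathrm{Exp}(1)$ weights.
3. Let $E$ be the total weight up to and including the $\nu$-th $xy$-mismatch, and return $\log(\nu/E)$.

Given the ancestral process, each site mismatches with probability at least $c\theta$. By (5), the probability of finding fewer than $\nu$ mismatches is negligible. In that case return $+\infty$.

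A geometric sum of exponentials is exponential. So under $\mathbb P_0$, up to negligible total variation,
$$L_{xy}(a)=\psi(\delta_{xy}+a)+\varepsilon,\qquad\psi(t)=\log\big(\tfrac34(1-e^{-\theta t})\big).$$
Here $\varepsilon=-\log(\mathrm{Gamma}(\nu)/\nu)$ is independent of the gene tree.

On $[2/K^2,\infty)$ we have $0<\psi'\le C$, and $\psi'$ is bounded below on bounded sets, uniformly in $\theta$. The density of $\varepsilon$ is log-concave and at most $C/\sigma$, and $\mathbb E|\varepsilon|\le C\sigma$. For an independent copy $\varepsilon'$, let $\Psi(t)=\mathbb P[\varepsilon'-\varepsilon<t]-\frac12$. This function is odd and increasing, and it is concave for $t\ge0$. Hence $\Psi(t)\ge c\min(t/\sigma,1)$ for $t\ge0$.

**Lemma 2 (Equalizing heights).** With $O(\Lambda)$ requests one finds $a_1,a_2,a_3\in[0,2K^2]$ such that the numbers $h_x+a_x$ differ by $o(\min\{\sigma,p\})$.

**Proof.** Choose any leaf $o$ and set $a_o=K^2$. For $x\ne o$, let $z$ be the third leaf. Using different halves for the two statistics, consider
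$$g(a)=\mathbb P_0[L_{xz}(a)>L_{oz}(a_o)]-\tfrac12=\mathbb E\,\Psi\big(\psi(\delta_{xz}+a)-\psi(\delta_{oz}+a_o)\big).$$

Let $e=h_x+a-h_o-a_o$. The integrand increases with $e$. At $e=0$, its mean given $\mathcal E^c$ is zero by exchangeability.

Given $\mathcal E^c$, the event $Z_{xz}=Z_{oz}\le C$ has probability at least $1/4$. On this event the integrand differs from its value at $e=0$ by at least $c\min(|e|/\sigma,1)$. Hence
$$\operatorname{sign}(e)\,g(a)\ge c\min(|e|/\sigma,1)-p.$$

The estimate of $g(a)$ thus has the sign of $e$ whenever $|e|>C\sigma(p+\eta)$. Bisection on $[0,2K^2]$ down to width $\sigma f$ yields $|e|\le C\sigma(p+\eta)$. This is $o(\min\{\sigma,p\})$ by (5) and $f/2\le p\le\sqrt f$. ∎

### C.4 Quantile test

**Lemma 3 (Lower tails).** The statistic $\mathbf 1\{L_{xy}(a)\le u\}$ is tame for all $a$ and $u$.

**Proof.** Let $\Phi(t)=\mathbb P[\psi(t+a)+\varepsilon\le u]$. Let $\delta(j)$ be the value of $\delta_{xy}$ at site $j$ under $\mathbb P_d$. Additional mismatches increase $L_{xy}(a)$ whenever it is finite. So, up to a negligible term, the conditional probability of the event given the ancestral process is at most
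$$\Phi\big(\min_j\delta(j)\big)\le\Phi(\delta(1))+\sum_{j=2}^k\Phi(\delta(j))\,\mathbf 1\{\delta(j)\ne\delta(j-1)\}.$$

Condition on the gene tree at $j$, and suppose it has coalesced by time $T$. The tree at $j-1$ can differ from it only if the link between them is cut on one of its lineages. This has probability at most $3K\rho dT$. Finally, $1+3K\rho DkT\le2$ by (2). ∎

Let $H=2(h_o+a_o)$, and define
$$F_{xy}(u)=\mathbb P_0[L_{xy}(a_x+a_y)\le u],\qquad F(u)=\mathbb P[\psi(H+Z)+\varepsilon\le u].$$
By Lemma 3 we may request $\sqrt{F_{xy}(u)}$. Since $Z$ has bounded density, Lemma 2 gives
$$F_{13}\approx F_{23}\approx F,\qquad F_{12}(u)\approx(1-p)F(u)+p\,\mathbb P_0[L_{12}(a_1+a_2)\le u\mid\mathcal E], \tag{6}$$
with errors $o(\min\{\sigma,p\})$, uniformly in $u$.

On $\mathcal E$ we have $Z_{12}\le0$. So there is $u_0=\psi(H)+C\sigma$ such that the conditional probability in (6) is at least $3/4$ for $u\ge u_0$. The density bound also gives, for some constant $C_3$,
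$$F(u_0)\le\mathbb P\big[c\min(Z,1)\le C\sigma+|\varepsilon|\big]\le C_3\sigma.$$

By (5) and (6), the median of the three answers for $\sqrt{F_{xy}(u)}$ is $\sqrt{F(u)}+o(\sqrt\sigma)$. Bisect on $[\log\theta-C,\log\theta+C]$ until this median lies in $[2\sqrt{C_3\sigma},4\sqrt{C_3\sigma}]$. The median is below this range at the left endpoint and above it at the right endpoint. Since $F$ is $(C/\sigma)$-Lipschitz, the search stops within $O(\Lambda)$ steps.

At the resulting point, $C_3\sigma<F(u)<25C_3\sigma$. In particular $u>u_0$. Now (6) gives $F_{12}(u)\ge\max\{F_{13}(u),F_{23}(u)\}+p/2$. Hence
$$\sqrt{F_{12}(u)}-\max\big\{\sqrt{F_{13}(u)},\sqrt{F_{23}(u)}\big\}\ge\sqrt{C\sigma+f/4}-\sqrt{C\sigma}\ge\frac{cf}{\sqrt\sigma}>2\eta.$$
The test outputs the pair with the largest answer, which is $\{1,2\}$. This proves Theorem 1(a). ∎

## D Lower bound: proof of Theorem 1(b)

### D.1 The hard instances

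Fix $\tau\in[0,1/10]$. For $0\le s\le f$, define $S_s$ as follows.

- The rates are $\mu\equiv\theta$ and $r\equiv\rho$.
- Species $1$ and $2$ join at time $1-s$. Species $3$ joins them at time $1$.
- We have $\lambda=0$ on the leaf branches and during $[1+\tau,2+\tau]$, and $\lambda=1$ elsewhere.

Then $S_f\in\mathcal S(f,\theta,\rho)$, while $S_0$ is a star, symmetric in the leaves. Let $\mathrm{TV}$ be the total variation distance between the alignment laws of $S_f$ and $S_0$.

**Proposition 4 (Closeness to the star).**

(a) If $\tau=0$, then $\mathrm{TV}\le Cf(1+\Lambda\rho N)$.

(b) If $\tau=\Lambda^{-4}\sqrt{\rho/\theta}\ge f$, then $\mathrm{TV}\lesssim f\sqrt{(1+\rho N)/\tau}$.

**Proof (Theorem 1(b)).** Put $\tau_1=\Lambda^{-4}\sqrt{\rho/\theta}$. The hypothesis reads $\rho N\le\Lambda^{-C}(1/f+\Lambda^4\tau_1/f^2)$. If $\tau_1\le f\Lambda^{C/2}$, use part (a). Otherwise use part (b). For $C$ large, either case gives $\mathrm{TV}\le0.1$.

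So $S_f$ and its copy with leaves $2$ and $3$ exchanged are within total variation $0.2$. Any method errs on one of them with probability at least $0.4$. ∎

Below, $w=\lceil C\Lambda/\rho\rceil$ with $C$ large. Distances along the genome are measured in sites, and overlapping intervals are at distance $0$.

**Proof (Proposition 4(a)).** Under $S_0$, until time $2$, each chromosome breaks into intervals according to independent clocks on its links. Use the same clocks under $S_f$, until the first merger that puts two intervals at distance at most $w$ into one block. Before that merger, blocks are unions of intervals separated by gaps longer than $w$. Links in those gaps receive additional clocks.

Charge each pair of intervals at distance at most $w$ to the one that starts later. At any time up to $1$, the expected number of such pairs is then seen to be at most
$$C(1+\rho N)(1+\rho\min\{w,N\})\le C(1+\Lambda\rho N).$$
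So such a merger occurs in $[1-f,1]$ with probability at most $Cf(1+\Lambda\rho N)$.

If none occurs, no site coalesces before time $2$. During $[1,2]$ every gap is cut, except with probability at most $3Ne^{-\rho w}$. The two processes then agree from time $2$ on. ∎

From now on $\tau$ is as in part (b), and $s\in[0,f]$ is fixed.

### D.2 Linkage disequilibrium in a pedigree

Let $M=\lceil e^{40\Lambda}\rceil$ and $G=\lfloor(s+\tau)M\rfloor$. Consider a Wright–Fisher pedigree with generations $0,\dots,G$ of $M$ nodes each. Generation $g$ is placed at time $t_g=1-s+g/M$. We call generation $G$ the *top*. At each node below the top, each link is cut independently with probability $\rho/M$. Each resulting segment chooses an independent uniform parent in the next generation.

Fix an interval $A$ of at most $4w$ sites. A node is *marked* if it has a cut inside $A$. Starting from a node $u$, the sites of $A$ travel together until they reach a marked node. The *$g$-allele* of $u$ is the first marked node met below generation $g$, counting $u$ itself. If there is none, it is the node reached in generation $g$.

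Let $\mathcal A_g$ be the partition of generation $0$ by $g$-alleles. It refines $\mathcal A_{g+1}$. The class of $u$ in $\mathcal A_g$ determines the ancestors of $u$ at every site of $A$ in every generation from $g$ on.

Let $\mathcal A_*$ be obtained from $\mathcal A_G$ by giving one common allele to all nodes that meet no mark. Put $\kappa_g=M/(g+1)$ and $\kappa_*=1$. For two partitions, define
$$\chi^2(\mathcal A,\mathcal B)=\sum_{a\in\mathcal A,\,c\in\mathcal B}\frac{|a\cap c|^2}{|a||c|}-1.$$

The next lemma is a many-allele form of the classical balance between drift and recombination [HR68]. The difficulty comes from rare alleles in the denominators.

**Lemma 4 (Linkage disequilibrium).** For $g\in\{0,\dots,G,*\}$, we have $\mathbb E\,\#\mathcal A_g\lesssim\kappa_g$. Let $B$ be a second such interval, at distance $\Delta\ge1$ from $A$, and let $g'\in\{0,\dots,G\}$. Then
$$\mathbb E\,\chi^2(\mathcal A_g,\mathcal B_{g'})\lesssim\frac{\kappa_g\kappa_{g'}}{\rho\Delta}.$$

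**Proof.** When used as a generation number, $*$ means $G$. Let $h=\lfloor\min(g,g')/2\rfloor$. Let $\alpha,\alpha'\le C\Lambda/M$ be the marking probabilities for $A$ and $B$. Call the two facing endpoints of $A$ and $B$ the *reference sites*. Given all parents at these two sites, the marks for $A$ and $B$ are still mutually independent.

*Step 1: inverse frequencies.* For a node $u$ of generation $i\le h$, let $p(u)$ and $q(u)$ be the frequencies, in that generation, of its alleles at $A$ and $B$. We claim that for all $u,u'$ in that generation,
$$\mathbb E\frac1{p(u)}\lesssim\kappa_g,\qquad\mathbb E\frac1{q(u')}\lesssim\kappa_{g'},\qquad\mathbb E\frac1{p(u)q(u')}\lesssim\kappa_g\kappa_{g'}. \tag{7}$$

Condition on the parents at the reference sites, and put $H=g-i$. Let $Y_t$ count the nodes of generation $i$ that share the ancestor of $u$, at the reference site of $A$, $t$ generations back.

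We use $1/p(u)=\sum_{l\ge0}(1-p(u))^l$. Draw $l\ge1$ independent uniform nodes of generation $i$. Let $\xi_l$ be the number of generations until one of their reference lineages meets that of $u$, capped at $H+1$.

If $\xi_l\le H$ and the two paths to the meeting point are unmarked, that sample shares the allele of $u$. So the probability that no sample shares it is at most $(2\alpha+\frac1{H+1})\,\mathbb E\xi_l$. For $g=*$ the term $\frac1{H+1}$ can be omitted, since unmarked paths to the top also give equal alleles. Moreover
$$\sum_{l\ge1}\mathbb E\xi_l=\sum_{t=0}^H\sum_{l\ge1}(1-Y_t/M)^l\le M\Sigma,\qquad\text{where }\Sigma=\sum_{t=0}^H\frac1{Y_t}\ge1.$$
Hence the conditional mean of $1/p(u)$ is at most $C\Lambda\kappa_g\Sigma$. The same argument applies to $B$. By conditional independence and Cauchy–Schwarz, (7) follows once we show $\mathbb E\Sigma^2\lesssim1$.

Let $D_t$ be the number of descendants of one node after $t$ generations, at one site. Thus $D_0=1$ and $D_{t+1}\sim\mathrm{Bin}(M,D_t/M)$. Since $Y_t$ is the size-biased version of $D_t$, we have $\mathbb EY_t^{-2}=\mathbb E[D_t^{-1};D_t>0]$. We need two facts.

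- For $t\le M$, $\mathbb P[D_t>0]\le C/(t+1)$. Indeed $M\,\mathbb P[D_t>0]$ is the expected number of ancestors of a whole generation. A set of $a$ nodes has at most $a-a(a-1)/(3M)$ parents on average, and Jensen's inequality gives the bound.
- From any initial state, $\mathbb E\sum_{t\le M}D_t^{-1}\mathbf 1\{D_t>0\}\le C\log M$. Indeed $\log(1+D_t)$ is a nonnegative supermartingale. By $\log(1+x)\le x-\frac12x_-^2$, its drift is at most $-c/D_t$ when $1\le D_t\le M/2$. Larger states contribute $O(1)$ in total.

These facts and the Markov property give
$$\sum_{t\le H}(t+1)\,\mathbb EY_t^{-2}=\sum_{t'\le H}\ \sum_{t'\le t\le H}\mathbb E[D_t^{-1};D_t>0]\le C\log^2M.$$
By Cauchy–Schwarz, $\mathbb E\Sigma^2\le C\log^3M$. This proves (7). The number of alleles is the average of $1/p(u)$ over $u$, so the first assertion of the lemma follows.

*Step 2: one generation.* Let $\chi_i^2$ be the statistic in generation $i$. Condition on the alleles of generation $i+1\le h$, with joint frequencies $x_{ac}$ and marginals $p_a,q_c$. The nodes of generation $i$ independently inherit the pair $(a,c)$ with probability
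$$x'_{ac}=(1-\gamma)x_{ac}+\gamma p_aq_c,\qquad\gamma=1-(1-\rho/M)^\Delta\ge\frac{\rho\Delta}{2M}.$$
Marked nodes then receive new alleles.

Consider a multinomial table of $M$ samples. Suppose a cell, its row and its column have probabilities $x,p,q$ and counts $n_{ac},n_a,n_c$. With $0/0=0$,
$$\mathbb E\frac{n_{ac}^2}{n_an_c}\le\frac{x^2}{pq}+\frac{2x}{Mpq}. \tag{8}$$
To see this, write $n_{ac}^2=n_{ac}(n_{ac}-1)+n_{ac}$, and condition on two samples, or one sample, lying in the cell. Then apply Cauchy–Schwarz and the bound
$$\mathbb E\frac1{(X+1)(X+2)}\le\frac1{(m+1)(m+2)p^2}\qquad\text{for }X\sim\mathrm{Bin}(m,p).$$

Apply (8) to pairs of old alleles. Their cell, row and column probabilities are $(1-\alpha)(1-\alpha')x'_{ac}$, $(1-\alpha)p_a$ and $(1-\alpha')q_c$. There are three contributions to $1+\mathbb E\chi_i^2$.

- The first terms of (8) sum to at most $1+(1-\gamma)^2\chi_{i+1}^2$.
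- The second terms sum to at most $\frac2M\sum_{a,c}x'_{ac}/(p_aq_c)$. By (7), this has mean $\lesssim\kappa_g\kappa_{g'}/M$.
- A new allele at $A$ contributes the reciprocal of the size of its carrier's class at $B$. In total this has mean $\alpha$ times the expected number of alleles at $B$. New alleles at $B$ are symmetric.

Therefore
$$\mathbb E\chi_i^2\le(1-\gamma)\,\mathbb E\chi_{i+1}^2+\Lambda^C\kappa_g\kappa_{g'}/M.$$

The statistic $\chi^2$ is at most the number of classes of either partition, so $\mathbb E\chi_h^2\lesssim\min(\kappa_g,\kappa_{g'})$. Also
$$(1-\gamma)^h\le\frac1{\gamma(h+1)}\le\frac{C\max(\kappa_g,\kappa_{g'})}{\rho\Delta}.$$
Iterating from generation $h$ down to $0$ proves the lemma. ∎

### D.3 Perturbing coalescence times

For a signed measure $\nu$ and a probability measure $P$ on a finite set, write $\|\nu\|_P^2=\sum_z\nu(z)^2/P(z)$. This expression is jointly convex in $(\nu,P)$.

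A site with pairwise coalescence times $T_{xy}$ evolves on a three-leaf star. The branch to $x$ has length $\theta(T_{xy}+T_{xz}-T_{yz})$. We use this formula to define a site law for arbitrary times in $[1-\tau,1+\tau]$.

**Lemma 5 (Perturbation).** Let $\nu_0,\nu_1,\nu_2$ be products of such laws over the same set of at most $4w$ sites. If the times of $\nu_1$ and $\nu_2$ differ by at most $t$, then $\|\nu_1-\nu_2\|_{\nu_0}\le t/\tau$. In particular, $\|\nu_1\|_{\nu_0}\le3$.

**Proof.** At one site, a constant pattern has probability at least $c$, and its derivatives in the times are $O(\theta)$. The other patterns have total probability $O(\theta)$ and logarithmic derivatives $O(1)$. So changing the times by at most $t$ changes the site law by at most $C\sqrt\theta\,t$ in norm.

Let $a=(a_j)$ and $b=(b_j)$ be the sitewise differences of $\nu_1$ and $\nu_2$ from $\nu_0$, viewed in the direct sum of the site spaces. Then $\|a\|,\|b\|\le C\sqrt{\theta w}\,\tau\le1$ and $\|a-b\|\le C\sqrt{\theta w}\,t$.

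Expand the two products over subsets of sites. Different subsets give orthogonal terms, so
$$\|\nu_1-\nu_2\|_{\nu_0}^2\le\sum_{m\ge1}\frac{\|a^{\otimes m}-b^{\otimes m}\|^2}{m!}\le\sum_{m\ge1}\frac{m^2}{m!}\|a-b\|^2\le C\theta wt^2.$$
Finally, $\theta w\tau^2=O(\Lambda^{-7})$. ∎

### D.4 Proof of Proposition 4(b)

Let $\varphi$ be a $[0,1]$-valued function of the alignment. It suffices to show that
$$\Big|\frac d{ds}\mathbb E_{S_s}\varphi\Big|\lesssim\sqrt{(1+\rho N)/\tau}.$$

**Step 1: the derivative.** In this proof, *blocks* are those of species $1$ and $2$ at time $1-s$, together with those of species $3$ at time $1$. They are intervals. Increasing $s$ only adds opportunities for mergers. Hence
$$\frac d{ds}\mathbb E_{S_s}\varphi=\mathbb E\sum_{\{b,b'\}}\big(\mathbb E^{bb'}\varphi-\mathbb E^{\varnothing}\varphi\big). \tag{9}$$
The sum is over pairs of distinct blocks, each from species $1$ or $2$. The inner expectations are conditional on the blocks. They are taken with and without a merger of $b$ and $b'$ at time $1-s$.

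There are $O(N^2)$ terms, so a negligible error in each can be ignored. We may therefore fix the blocks, and assume that each has at most $w$ sites and that any $w$ consecutive sites meet at most $C\Lambda$ of them. The number of blocks is then $\lesssim1+\rho N$.

**Step 2: a local representation.** Generate the process on $[1-s,1+\tau]$ from the pedigree. Each block $c$ receives an independent uniform *label* $U_c$. This is a node of generation $0$, or of generation $\lfloor sM\rfloor$ for species $3$. The sites of $c$ follow the pedigree from that node. Merging $b$ and $b'$ corresponds to setting $U_b=U_{b'}$.

The transition rates total $O(N^2)$. So the pedigree and the continuous process differ by $O(N^4/M^2)$ in total variation per generation. Rounding the coalescence times costs a further $O(N/M)$. The total error is negligible.

Define a random object $O$ with two parts.

1. For each pair of elements of $L\times[N]$ at distance at most $w$, it records whether they reach the same top node.
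2. For each site, it records a pattern drawn using the coalescence times capped at $t_G$.

Up to negligible error, the alignment can be generated from $O$. Indeed, all gaps longer than $w$ are cut during $[1+\tau,2+\tau]$, except with negligible probability. Part 1 determines the partition once these gaps are cut. From that partition we run the rest of the ancestral process. It adds a nonnegative length to each branch of each three-leaf star, and we add the corresponding Jukes–Cantor noise to part 2.

We may thus regard $\varphi$ as a function of $O$.

**Step 3: good pedigrees.** Outside an event of negligible probability, the following hold for every block $c$.

- **(G1)** For every label, the sites of $c$ reach at most $C\Lambda$ top nodes.
- **(G2)** For every top node, at most a fraction $C\Lambda\tau$ of the labels send some site of $c$ to it.
- **(G3)** At most a quarter of the labels lead to $c$ being cut.

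For (G1), the number of links of $c$ that get cut is dominated by $\mathrm{Bin}(w,2\rho\tau)$. Apply a Chernoff bound and a union bound.

For (G2), count the descendants of the top node through any of the sites of $c$. If one generation contains $z$ of them, the count $z'$ in the generation below satisfies
$$\mathbb Ee^{az'}\le\exp\big((1+\rho w/M)(e^a-1)z\big)\qquad\text{for }a\ge0.$$
We have $G\rho w/M=o(1)$. Iterating from $a=1/(10G)$ keeps the exponent below $1/(5G)$. So the final count exceeds $C\Lambda G$ with probability at most $2e^{-C\Lambda/10}$, and a union bound applies.

For (G3), condition on the parents at one endpoint of $c$. By the previous estimate, we may assume that each node is ancestral at that site to at most a fraction $C\Lambda\tau$ of the labels. The fraction of cut labels is at most the sum of these fractions over marked nodes. This is a sum of independent terms in $[0,C\Lambda\tau]$, with mean at most $C\Lambda\tau\le C\Lambda^{-3}$. A Chernoff bound finishes the argument.

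**Step 4: scores.** Fix a good pedigree. Represent $O$ as a function of the independent labels and of one independent noise variable per site. Let $O_b$ consist of the coordinates of $O$ that involve $b$. These are the pairs with an element in $b$, and the patterns at the sites of $b$.

Given all labels other than $U_b$ and $U_{b'}$, let $P$ and $Q$ be the laws of $(O_b,O_{b'})$ under independent and equal labels respectively. Define the score
$$X_{bb'}=\frac QP(O_b,O_{b'})-1.$$
Given the pedigree, the sum in (9) equals $\mathbb E[\varphi\sum X_{bb'}]$, with all labels independent.

Call a pair *near* if its blocks are at distance at most $w$, and *far* otherwise. The score $X_{bb'}$ depends only on the labels of blocks within distance $w$ of $b\cup b'$, and on the noise at the sites of $b\cup b'$.

Integrating out the labels and site noises of both $b$ and $b'$ gives zero. For a far pair, $P$ is the product of the two marginals of $Q$. Integrating out the label and site noises of either block alone then gives zero.

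Consequently each near score is orthogonal to all but $C\Lambda^2$ near scores. Likewise each far score is orthogonal to all but $C\Lambda^2$ far scores. Set the scores to zero on bad pedigrees, and average over the pedigree. We obtain
$$\mathbb E\Big(\sum X_{bb'}\Big)^2\lesssim\sum\mathbb EX_{bb'}^2. \tag{10}$$

**Step 5: near pairs.** Let $A$ be the smallest interval containing $b$ and $b'$. Let $p_a$ be the frequency of a class $a\in\mathcal A_G$. When both labels lie in $a$, part 1 of $O$ is fixed.

Let $Q_a$ and $P_a$ be the laws of $(O_b,O_{b'})$ for equal and independent labels in $a$. By Lemma 5 and convexity, $\|Q_a\|_{P_a}\le3$. We have $Q=\sum_ap_aQ_a$ and $P\ge\sum_ap_a^2P_a$. Cauchy–Schwarz gives
$$\|Q\|_P^2\le\sum_a\|Q_a\|_{P_a}^2\le9\,\#\mathcal A_G.$$
By Lemma 4,
$$\mathbb EX_{bb'}^2\lesssim1/\tau. \tag{11}$$

**Step 6: far pairs.** Let $b$ and $b'$ be at distance $\Delta>w$. Take $A$ and $B$ to be their intervals, and fix the other labels. Let $\mathsf K(u)$ be the law of $O_b$ when $U_b=u$, and let $\bar{\mathsf K}$ be its average over $u$. Define $\mathsf K'$ and $\bar{\mathsf K}'$ likewise for $b'$. Then
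$$Q-P=\operatorname{Cov}(\mathsf K,\mathsf K'):=\frac1M\sum_u\mathsf K(u)\otimes\mathsf K'(u)-\bar{\mathsf K}\otimes\bar{\mathsf K}'.$$
The conditional second moment of the score is $\|Q-P\|_P^2$, where $P=\bar{\mathsf K}\otimes\bar{\mathsf K}'$.

*An operator bound.* For a family $\mathsf k(u)$ of signed measures, let $\|\mathsf k\|$ be the norm of the operator $\phi\mapsto\frac1M\sum_u\phi(u)\mathsf k(u)$. Its domain is $L^2$ of the uniform measure on labels, and its range carries the norm $\|\cdot\|_{\bar{\mathsf K}}$. For families attached to $b'$, use $\bar{\mathsf K}'$ instead.

Choose $u$ uniformly, and then $u'$ uniformly in the $\mathcal A_G$-class of $u$. Joint convexity gives
$$\|\mathsf k\|\le\max\big\{\|\mathsf k(u)\|_{\mathsf K(u')}:\ u,u'\text{ in the same class of }\mathcal A_G\big\}. \tag{12}$$

Let $\Pi$ be the projection onto mean-zero functions. Let $\Pi_{\mathcal A}$ be the projection onto functions constant on the classes of $\mathcal A$. Suppose $\mathsf k$ is $\mathcal A$-measurable and vanishes outside an $\mathcal A$-measurable set $E$. Suppose $\mathsf k'$ is $\mathcal B$-measurable. Expanding the covariance in an orthonormal basis of mean-zero functions gives
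$$\|\operatorname{Cov}(\mathsf k,\mathsf k')\|_P\le\|\mathsf k\|\,\|\mathsf k'\|\,\|\mathbf 1_E\Pi_{\mathcal A}\Pi\,\Pi_{\mathcal B}\|_{\mathrm{HS}}. \tag{13}$$
Without the factor $\mathbf 1_E$, the square of this Hilbert–Schmidt norm is $\chi^2(\mathcal A,\mathcal B)$.

*Labels that meet another block.* Let $E$ be the set of labels for which $b$ shares a top node with another block within distance $w$. This set is $\mathcal A_G$-measurable. Properties (G1) and (G2) have two consequences.

- The set $E$ contains at most a fraction $C\Lambda^3\tau\le1/4$ of the labels.
- Each fixed $u$ lies in $E$ with probability at most $C\Lambda^3\tau$ over the other labels.

The squared Hilbert–Schmidt norm is a sum over rows $u$. So, after averaging over the other labels, its value in (13) is at most $C\Lambda^3\tau\,\chi^2(\mathcal A,\mathcal B)$.

*Decomposing the kernel.* Define $\mathsf K_g(u)$ like $\mathsf K(u)$, but raise every coalescence time involving an element of $b$ to at least $t_g$. Then $\mathsf K_0=\mathsf K$, and $\mathsf K_g$ is $\mathcal A_g$-measurable. Outside $E$, all the $\mathsf K_g$ coincide.

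Labels that lie outside $E$ and leave $b$ uncut all give the same law $\mathsf K^*$. By (G3) they make up at least half of the labels, so $\bar{\mathsf K}\ge\mathsf K^*/2$. Let $\mathsf K^\circ(u)$ equal $\mathsf K_G(u)$ if $b$ is cut, and $\mathsf K^*$ otherwise. Write
$$\mathsf K=\mathsf K^\circ+(\mathsf K_G-\mathsf K^\circ)+\sum_{g<G}(\mathsf K_g-\mathsf K_{g+1}).$$
By (12), Lemma 5 and $\|\mathsf K^*\|_{\bar{\mathsf K}}\le\sqrt2$, the terms have the following properties.

| Term | Measurable for | Vanishes outside $E$ | Norm at most |
|---|---|---|---|
| $\mathsf K^\circ$ | $\mathcal A_*$ | no | $C$ |
| $\mathsf K_G-\mathsf K^\circ$ | $\mathcal A_G$ | yes | $C$ |
| $\mathsf K_g-\mathsf K_{g+1}$ | $\mathcal A_g$ | yes | $C/G$ |

Similarly $\mathsf K'=\mathsf K'_G+\sum_{g<G}(\mathsf K'_g-\mathsf K'_{g+1})$, with norms at most $C$ and $C/G$.

Apply (13) to each pair of terms, taking the full label set in place of $E$ for $\mathsf K^\circ$. Then apply Minkowski's inequality and Lemma 4. Since
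$$\sqrt{\kappa_G}+\frac1G\sum_{g<G}\sqrt{\kappa_g}\le C\tau^{-1/2},$$
we obtain
$$\big(\mathbb EX_{bb'}^2\big)^{1/2}\lesssim\frac{(1+\sqrt\tau\cdot\tau^{-1/2})\,\tau^{-1/2}}{\sqrt{\rho\Delta}}=\frac2{\sqrt{\tau\rho\Delta}}. \tag{14}$$

**Step 7: summation.** Each block has at most $C\Lambda$ near partners. For each $i\ge1$, it has at most $C\Lambda$ partners at distance in $(iw,(i+1)w]$. By (11) and (14), the pairs containing a given block contribute
$$\lesssim\frac1\tau\Big(1+\sum_{i\le N}\frac1i\Big)\lesssim\frac1\tau$$
to the right side of (10).

Summing over blocks gives $\mathbb E(\sum X_{bb'})^2\lesssim(1+\rho N)/\tau$. Cauchy–Schwarz now gives the required bound on (9). Integrating over $s\in[0,f]$ completes the proof. ∎
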